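# Counting the Function Classes with No Free Lunch in Optimization Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a set $F$ of functions $f:\mathcal X\to\mathcal Y$, all non-repeating search algorithms tie under every performance measure exactly if $F$ is closed under permutation (c.u.p.). Igel and Toussaint counted these sets: for $n=|\mathcal X|$ and fixed $q=|\mathcal Y|$ there are only $2^{\Theta(n^{q-1})}$. We determine what becomes of this count when algorithms are compared only by their mean time to hit a global minimum. For every fixed $q\ge3$ we construct doubly exponentially many sets on which all algorithms need the same mean time. Our main result is that these constructions are optimal to first order in the exponent. For fixed $q$ and $n\to\infty$, the number of such sets is $2^{(q+o(1))(q-1)^{n-1}}$ if $q\ge4$, and $18^{(1+o(1))2^{n-1}}$ if $q=3$. Hence almost none of them is c.u.p., although they remain a vanishing fraction of all sets.

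## 1 Introduction

A black-box search heuristic learns about its target function only by evaluating it. Whether one heuristic can outperform another therefore depends on the set $F$ from which the target is drawn. By the No-Free-Lunch theorem (NFL-theorem), it cannot if $F$ consists of all functions between two finite sets [16]. More generally, the sets on which all algorithms tie are those closed under permutation (c.u.p.) [14]. Igel and Toussaint [7, 8] counted these sets, found them to be extremely rare, and concluded that almost every set leaves room for a "free appetizer".

This reasoning allows the performance measure to be chosen after the set. The measure that separates two algorithms in [8] rewards one particular sequence of cost-values, whether or not these values are good. Further ties are known to appear when the comparison is restricted. Griffiths and Orponen [5] obtain them from block designs, for the best value found in a search of bounded length. Whitley and Rowe [15] restrict the algorithms, and Joyce and Herrmann [9] restrict the measures as well. The time to find an optimum is studied under the universal distribution in [3]. To our knowledge, the sets on which all algorithms tie in this time have not been counted.

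We ask the following questions. How can such sets be recognized? Are they about as rare as the sets c.u.p.? If not, how many are there? Section 3 gives a criterion, and section 4 constructs doubly exponentially many examples as soon as there are three cost-values. Sections 5 and 6 prove matching upper bounds for a fixed number of cost-values. The resulting count is stated in section 7.

## 2 Preliminaries

The search space $\mathcal X$ has $n$ points. The cost-values are $\mathcal Y=\{0,1,\dots,r\}$, and $q=r+1\ge2$. We regard functions in $\mathcal Y^{\mathcal X}$ also as words of length $n$. An algorithm $a$ chooses an unvisited point $x_{m+1}$ depending on the pairs $(x_1,f(x_1)),\dots,(x_m,f(x_m))$ seen so far. A performance measure is a real function of the sequence of observed cost-values. Randomized algorithms are mixtures of deterministic ones, so it suffices to consider the latter. We write $\log$ for the binary logarithm.

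A set $F\subseteq\mathcal Y^{\mathcal X}$ is c.u.p. if $f\in F$ implies $f\circ\pi\in F$ for every permutation $\pi$ of $\mathcal X$.

**Theorem 1 (sharpened NFL-theorem [14]).** *A set $F$ is c.u.p. iff, for every performance measure and every number of evaluations, the distribution of the performance over $F$ is the same for all algorithms.*

Our measure is the first hitting time
$$T(f,a)=\min\{i: f(x_i)=\min f\},$$
which is a function of the complete sequence of cost-values. Let $F_k$ be the set of functions with exactly $k$ global minima.

**Theorem 2 ([7, 8]).**

(a) *Including the empty set, there are $2^{\binom{n+q-1}{n}}$ sets c.u.p.*

(b) *The mean of $T(f,a)$ over $F_k$ is $(n+1)/(k+1)$ for every algorithm $a$.*

We call $F$ a **$T$-NFL set** if $\sum_{f\in F}T(f,a)$ does not depend on $a$. Every set c.u.p. is a $T$-NFL set. The converse fails, as the familiar device of planting a needle shows (cf. [2]).

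*Example 1.* Take a non-constant $g:\mathcal X\to\{1,\dots,r\}$, and let $F$ consist of the $n$ functions obtained by changing one value of $g$ to $0$. Until it meets the $0$, an algorithm behaves as it does on $g$. Hence $T$ takes each of the values $1,\dots,n$ once on $F$. This $T$-NFL set is not c.u.p.

We study three numbers, each of which includes the empty set:

- $N$ is the number of all $T$-NFL sets.
- $N_k$ is the number of $T$-NFL subsets of $F_k$.
- $N^0$ is the number of $T$-NFL sets in which every function has minimum $0$, so that the optimal value is known in advance.

We use the standard fact that an affine subspace of dimension $d$ contains at most $s^d$ vectors with all entries in a given set of size $s$. Indeed, its projection onto some $d$ coordinates is injective.

## 3 Subsets with Equal Mean Hitting Time

When can no algorithm save time? We first translate this question into linear equations.

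Let $t(w)$ be the number of zeros of a word $w$. Put $W_k=\{w:t(w)=k\}$ and $W=W_1\cup\dots\cup W_n$. For a function $f$, let $f^\circ\in W$ be the word in which the minimal values of $f$ are replaced by $0$. Runs on $f$ and $f^\circ$ agree until a minimum is hit, so $T(f,a)=T(f^\circ,a)$. Therefore only the multiplicities
$$u_F(w)=|\{f\in F:f^\circ=w\}|$$
matter. Let $v(w)$ be the number of all $f$ with $f^\circ=w$. This is the least non-zero letter of $w$, or $q$ if there is none. We have $\sum_{w\in W}v(w)=q^n$ and $|W|=q^n-r^n$.

Write $w^{x\to y}$ for $w$ with the letter at $x$ changed to $y$. A function $u:W_k\to\mathbb R$ is **balanced** if
$$\sum_{y=1}^r u(w^{x\to y})=\sum_{y=1}^r u(w^{x'\to y})\qquad\text{whenever } w\in W_{k+1},\ w(x)=w(x')=0. \tag{1}$$
A function on $W$ is balanced if its restriction to every $W_k$ is.

Consider the grid $G=\{1,\dots,r\}^{\mathcal X}$. A word $w$ with $k$ zeros describes the **$k$-face**
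$$C(w)=\{g\in G: g(x)=w(x)\text{ whenever }w(x)\neq0\}.$$
For $\mu:G\to\mathbb R$ we write $\mu(C)=\sum_{g\in C}\mu(g)$.

Words without the letter $r$ are called **basic**, and $\mathcal B_j$ is the set of basic words with at least $j$ zeros. Let $\psi_0$ be the constant function $1$ on $\{1,\dots,r\}$, and let $\psi_i$ be the indicator of $i$ for $1\le i<r$. These functions form a basis of the lattice $\mathbb Z^r$. For basic $z$, the indicator of $C(z)$ is $\psi_z=\bigotimes_x\psi_{z(x)}$. Hence the $\psi_z$ form a basis of $\mathbb Z^G$.

**Lemma 1.** *Let $1\le k\le n$.*

(a) *A function $u:W_k\to\mathbb R$ is balanced iff it has a potential, that is, a function $\mu:G\to\mathbb R$ with $u(w)=\mu(C(w))$. If $u$ is integral, $\mu$ can be chosen integral.*

(b) *The numbers $U(w)=\mu(C(w))$ with $t(w)\ge k$ depend only on $u$. For $j\ge k$, their values on $\mathcal B_j$ determine their values on all words with at least $j$ zeros. The map $u\mapsto U|_{\mathcal B_k}$ is a linear bijection from the balanced functions onto $\mathbb R^{\mathcal B_k}$.*

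*Proof.* If $u$ has a potential, both sides of (1) equal $\mu(C(w))$.

Conversely, let $u$ be balanced and $t(w)\ge k$. Choose a set $K$ of $k$ zeros of $w$. Define $U(w)$ as the sum of $u$ over all ways to replace the other zeros by non-zero letters. If $K'$ differs from $K$ by exchanging one point, then summing (1) over the replacements outside $K\cup K'$ shows that $K'$ gives the same value. Thus $U(w)$ is independent of $K$. It equals $\mu(C(w))$ for any potential $\mu$.

If $w(x)=r$, the definition gives
$$U(w)=U(w^{x\to0})-\sum_{y=1}^{r-1}U(w^{x\to y}). \tag{2}$$
The words on the right have fewer letters $r$ than $w$ and at least as many zeros. By induction, $U|_{\mathcal B_j}$ determines $U$ on all words with at least $j$ zeros.

Since the $\psi_z$ form a lattice basis, the values $\mu(C(z))$ on basic words can be prescribed freely, and integral values give an integral $\mu$. Prescribe $U(z)$ on $\mathcal B_k$ and $0$ elsewhere. The numbers $\mu(C(w))$ also satisfy (2), so $\mu$ is a potential of $u$. The same freedom shows that the map in (b) is onto. ∎

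**Theorem 3.** *$F$ is a $T$-NFL set iff $u_F$ is balanced.*

*Proof.* Let $F$ be a $T$-NFL set and fix $x\ne x'$. For a word $w$ vanishing at $x$ and $x'$, let $D(w)$ be the left side of (1) minus the right side, for $u=u_F$.

Take $S\subseteq\mathcal X\setminus\{x,x'\}$ and $\sigma:S\to\{1,\dots,r\}$. Let $a$ evaluate $S$, then $x$, then $x'$, and then the remaining points, in a fixed order. Let $b$ do the same, except that it exchanges $x$ and $x'$ if it has seen $\sigma$ on $S$. Then
$$0=\sum_{w\in W}u_F(w)\big(T(w,a)-T(w,b)\big)=\sum_{\substack{w(x)=w(x')=0\\ w|_S=\sigma}}D(w).$$
The constant function and the indicators of $1,\dots,r$ span $\mathbb R^{\mathcal Y}$. Hence the indicators of the events $w|_S=\sigma$ span all functions of the letters outside $\{x,x'\}$. It follows that $D=0$.

Conversely, let $u_F$ be balanced, with potential $\mu$ on $W_k$. Fix an algorithm and $0\le m\le n$. Write each possible history of $m$ non-zero observations as a word $h$ with zeros at the unvisited points. The faces $C(h)$ partition $G$. The words in $W_k$ consistent with $h$ have total multiplicity $\binom{n-m}{k}\mu(C(h))$, because each choice of their zero set contributes $\mu(C(h))$. Therefore
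$$|\{f\in F\cap F_k:T(f,a)>m\}|=\binom{n-m}{k}\mu(G),$$
independently of $a$. ∎

The last formula shows that theorem 2(b) holds on every non-empty $T$-NFL subset of $F_k$. Moreover, the conditions for different $k$ do not interact, so
$$N=\prod_{k=1}^nN_k,\qquad N_k=\sum_{u}\ \prod_{w\in W_k}\binom{v(w)}{u(w)}, \tag{3}$$
where the sum runs over the balanced integral $u$ on $W_k$ with $0\le u\le v$. We call the last product the **weight** of $u$. Likewise $N^0=\prod_kN_k^0$, where $N^0_k\le N_k$ counts the balanced functions $W_k\to\{0,1\}$.

**Corollary 1.** *For all $n$ and $q$, with $\omega=1-(1-1/q)^n$,*
$$\big(1-\omega\log(1+1/\omega)\big)\,q^n\ \le\ \log N\ \le\ r^n+nr^{n-1}.$$

*Proof.* The balanced functions on $W$ form a space of dimension $\sum_k|\mathcal B_k|=nr^{n-1}$. The linear map that sends the indicator of $F$ to $u_F$ has a kernel of dimension $q^n-|W|=r^n$. So the indicators of $T$-NFL sets lie in a space of dimension $r^n+nr^{n-1}$.

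For the lower bound take $u=\lfloor v/2\rfloor$. It is invariant under permutations of $\mathcal X$ and hence balanced. Now use $\binom{v}{\lfloor v/2\rfloor}\ge2^v/(v+1)$, the identity $|W|=\omega q^n$, and concavity of the logarithm. ∎

Thus $q^{-n}\log N$ tends to $0$ if $n/q\to\infty$, and to $1$ if $n/q\to0$. For $q=2$ the upper bound is $N\le 2^{n+1}$, so the $T$-NFL sets are exactly the sets c.u.p. From now on $q\ge3$ is fixed, and all implied constants may depend on $q$.

## 4 Doubly Exponentially Many Examples

How far does the count in theorem 2(a) fall short? We give three constructions.

**Theorem 4.** *Let $q\ge3$ and $1\le k\le n$.*

(a) *$\log N_1^0\ge r^{n-1}$ and $\log N_k^0\ge r^n/(rn)^k$.*

(b) *$\log N_k\ge\binom nk(r-1)^{n-k}$.*

(c) *If $q=3$ and $k<n$, then $N^0_k\ge2^{\binom nk}$ and $N_k\ge3^{\binom nk}$.*

*Proof.* (a) Let $E\subseteq G$ be a set whose points have pairwise Hamming distance greater than $k$. Every $k$-face contains at most one of them. Taking the indicators of the subsets of $E$ as potentials therefore gives $2^{|E|}$ different balanced functions $W_k\to\{0,1\}$. For $k=1$, use the $r^{n-1}$ points whose letter sum is divisible by $r$. In general a maximal $E$ has at least $r^n/(rn)^k$ points, since a ball of radius $k$ has at most $(rn)^k$ points.

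(b) The function $u\equiv1$ is balanced and has weight $\prod_wv(w)$. We have $v(w)\ge2$ for each of the $\binom nk(r-1)^{n-k}$ words in $W_k$ without the letter $1$.

(c) Choose a parity independently for every set $K$ of $k$ points. For a word $w$ with zero set $K$, let $u(w)=1$ if the number of letters $1$ has the chosen parity, and $u(w)=0$ otherwise. Both sides of (1) equal $1$, so all these functions are balanced. Among the words with zero set $K$, only the one without a $1$ has $v>1$, and it has $v=2$. Even parity thus contributes a factor $2$ to the weight, and odd parity a factor $1$. Summing over all choices gives $(2+1)^{\binom nk}$. ∎

Construction (a) plants needles in many functions at once. Construction (b) varies the optimal value, which an algorithm sees only when it has finished. Construction (c) is responsible for the exceptional constant at $q=3$.

## 5 Functions with Few Optima

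The upper bound of corollary 1 exceeds these constructions by a factor of order $n$ in the exponent. To close the gap we have to exploit that multiplicities are small integers.

Let $\mathcal V(n,k)$ be the set of balanced functions $W_k\to\{0,\dots,q\}$. Let $\mathcal U(n,k)$ consist of those that are at most $1$ on every word containing the letter $1$. Every $u$ occurring in (3) belongs to $\mathcal U(n,k)$.

**Theorem 5.** *For fixed $q\ge3$ and $n\to\infty$,*
$$\log|\mathcal U(n,1)|\le(1+o(1))\,r^{n-1},\qquad \log|\mathcal U(n,k)|=o(r^n)\quad\text{for every fixed }k\ge2.$$

We will reveal a small part of a random potential, so that its values on a typical face become nearly independent. This technique is known as pinning [12, 13], and it is applied to graphs of large degree in [1]. We prove the version needed here.

Let $H$ denote entropy and $I$ mutual information. For a random vector $\xi=(\xi_g)_{g\in G}$ and a face $C$, put
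$$\tau(C)=\sum_{g\in C}H(\xi_g)-H(\xi_C).$$
This is the relative entropy of the law of $\xi_C$ with respect to the product of its marginals. We write $\tau_Z(C)$ for the same quantity under the conditional law given the value of a random variable $Z$.

**Lemma 2.** *Fix $r\ge2$, $k\ge1$, $p\ge2$ and $\varepsilon,\delta>0$, and let $n$ be sufficiently large. For every random vector $\xi\in\mathbb Z_p^G$ there is a random variable $Z$ such that*
$$H(\xi)\le\varepsilon r^n\log p+\sum_{g\in G}H(\xi_g\mid Z)\qquad\text{and}\qquad \mathrm E\,\tau_Z(C)\le\delta,$$
*where $C$ is an independent, uniformly random $k$-face.*

*Proof.* Put $d=r^k$ and $J=\lceil2d\log p/\delta\rceil$. Let $R_1,\dots,R_J$ be random subsets of $G$, independent of each other and of $\xi$. Each contains every point independently with probability $\varepsilon/J$. Let $Z_j$ consist of $R_1,\dots,R_j$ and the values of $\xi$ on their union. This union has expected size at most $\varepsilon r^n$, so the first inequality holds for every $Z_j$.

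The numbers $h_j=r^{-n}\sum_gH(\xi_g\mid Z_j)$ are non-increasing and lie in $[0,\log p]$. Choose $0\le j<J$ with $h_j-h_{j+1}\le\delta/(2d)$, and set $Z=Z_j$.

Fix $g\in G$. There are $\lfloor n/k\rfloor$ faces of dimension $k$ through $g$ that pairwise meet only in $g$. For large $n$, with probability at least $1/2$, some $k$-face $C\ni g$ therefore satisfies $C\setminus\{g\}\subseteq R_{j+1}$. In that event choose one such face uniformly. The symmetries of the grid fixing $g$ act transitively on the $k$-faces through $g$, so the chosen face is uniform among them. It is also independent of $(\xi,Z)$.

Revealing $\xi$ on $R_{j+1}$ reveals it on $C\setminus\{g\}$. Consequently
$$h_j-h_{j+1}\ \ge\ \tfrac12\,\mathrm E\,I(\xi_g;\xi_{C\setminus\{g\}}\mid Z),$$
where the expectation is over uniform pairs with $g\in C$. By the chain rule, $\tau(C)\le\sum_{g\in C}I(\xi_g;\xi_{C\setminus\{g\}})$, and the same holds given $Z$. Hence $\mathrm E\,\tau_Z(C)\le2d(h_j-h_{j+1})\le\delta$. ∎

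*Proof of theorem 5.* Fix a prime $p>q$ and an integral potential for each member of $\mathcal U(n,k)$. Draw $u\in\mathcal U(n,k)$ uniformly, and let $\xi$ be its potential modulo $p$. Since $0\le u<p$, the vector $\xi$ determines $u$. Thus $H(\xi)=\log|\mathcal U(n,k)|$.

Let $0<\varepsilon<1/(2p)$ and $d=r^k$. Apply lemma 2 with $\delta=\varepsilon^{2d+1}$. Given $Z$, define
$$A_g=\{s\in\mathbb Z_p:\Pr(\xi_g=s\mid Z)\ge\varepsilon\},\qquad\alpha(g)=|A_g|-1 .$$
The set $A_g$ is non-empty, and its complement has conditional probability at most $p\varepsilon$. Under the conditional law, the entropy of $\xi_g$ is therefore at most $\log|A_g|+\eta\le\alpha(g)+\eta$. Here $\eta$ depends only on $p$ and $\varepsilon$, and tends to $0$ with $\varepsilon$. Writing $\bar\alpha$ for the mean of $\alpha(g)$ over $Z$ and $g$, we obtain
$$r^{-n}\log|\mathcal U(n,k)|\le\bar\alpha+\eta+\varepsilon\log p. \tag{4}$$

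Let $w\in W_k$ be uniform and $C=C(w)$. By Markov's inequality, $\tau_Z(C)<\varepsilon^{2d}$ with probability at least $1-\varepsilon$. The word $w$ contains the letter $1$ with probability $1-(1-1/r)^{n-k}$.

Suppose both events occur. By Pinsker's inequality, the conditional law of $\xi_C$ has total variation distance less than $\varepsilon^d$ from the product of its marginals. So every tuple in $\prod_{g\in C}A_g$ has positive conditional probability. Since $u(w)\in\{0,1\}$, the sumset $\sum_{g\in C}A_g$ lies in $\{0,1\}$. By the Cauchy–Davenport theorem this sumset has at least $\min\{p,1+\alpha(C)\}$ elements, whence $\alpha(C)\le1$. For large $n$ we have shown
$$\Pr\big(\alpha(C)\ge2\big)\le2\varepsilon. \tag{5}$$

For $k=1$ a face has $r$ points, and (5) gives $\bar\alpha\le1/r+2\varepsilon p$.

For $k\ge2$, choose uniformly a point $g\in C$ and two different zeros $x,x'$ of $w$. Obtain $g'$ and $g''$ by changing $g$ at $x$ and at $x'$, respectively, to independent, uniformly chosen other letters from $\{1,\dots,r\}$. These are different points of $C$, so (5) gives $\mathrm E\,\alpha(g')\alpha(g'')\le2\varepsilon p^2$.

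On the other hand, $g$ is uniform in $G$, and $(x,x')$ is an independent uniform pair of different points of $\mathcal X$. Let $\alpha_x(g)$ be the mean of $\alpha$ over the points differing from $g$ exactly at $x$. Then
$$\mathrm E\,\alpha(g')\alpha(g'')=\mathrm E\,\frac{\sum_{x\ne x'}\alpha_x(g)\alpha_{x'}(g)}{n(n-1)}\ \ge\ \mathrm E\Big(\frac1n\sum_x\alpha_x(g)\Big)^2-\frac{p^2}n\ \ge\ \bar\alpha^2-\frac{p^2}n .$$
Hence $\bar\alpha\le p\sqrt{2\varepsilon+1/n}$.

In both cases, insert the bound into (4), let $n\to\infty$, and then let $\varepsilon\to0$. ∎

*Example 2.* For $q=3$ and $k=1$, the grid is the $n$-cube and $u:W_1\to\{0,1\}$ labels its edges. Assign the height difference $2u-1$ to each edge, directed from its even to its odd end. Equation (1) says that these differences sum to zero around every square. Thus $N_1^0$ counts, up to an additive constant, the integer functions on the cube that change by exactly $1$ along each edge. This special case is known. Kahn and Lawrenz [10] found the asymptotics of the logarithm, and Galvin [4] proved that the number is $(2e+o(1))2^{2^{n-1}}$.

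## 6 Functions with Many Optima

Theorem 5 treats one $k$ at a time, but (3) has $n$ factors. Can many small contributions add up? Theorem 4(c) shows that they do for $q=3$, so we need bounds that are uniform in $k$.

For $j\ge k$, let $M_j(n,k)$ be the number of different vectors $U|_{\mathcal B_j}$ arising from $u\in\mathcal V(n,k)$. By lemma 1, $M_k(n,k)=|\mathcal V(n,k)|$.

**Theorem 6.**

(a) *For each $q\ge3$ there are $A,\gamma>0$ such that $\log|\mathcal V(n,k)|\le Ar^ne^{-\gamma k}$. This holds for all $1\le k\le n$ if $q\ge4$, and for all $1\le k\le n/3$ if $q=3$.*

(b) *For $q=3$,*
$$\sum_{n/3<k\le n}\log M_{k+1}(n,k)=O(2^nn^{-1/4}).$$

We count lattice points in an ellipsoid by a Gaussian sum in Gram–Schmidt coordinates, a method used in [6, 11]. Let $\varphi_0,\dots,\varphi_{r-1}$ be the Gram–Schmidt orthogonalization of $\psi_0,\dots,\psi_{r-1}$, without normalization. Then $\varphi_0\equiv1$ and $\|\varphi_i\|^2\le r$. Since the $\psi_i$ form a basis of $\mathbb Z^r$,
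$$\prod_{i=0}^{r-1}\|\varphi_i\|^2=1. \tag{6}$$
For basic $z$ put $\varphi_z=\bigotimes_x\varphi_{z(x)}$. For $z\in\mathcal B_k$ put
$$\lambda_z=\frac{r^{2k}\binom{t(z)}k}{\binom nk\,\|\varphi_z\|^2}.$$

**Lemma 3.** *For $j\ge k$ and every $\beta>0$,*
$$\ln M_j(n,k)\le\beta q^2r^n+\sum_{z\in\mathcal B_j}\ln\Big(1+\frac4{\beta\lambda_z}\Big).$$

*Proof.* Let $u\in\mathcal V(n,k)$ have potential $\mu$, and put $\hat\mu(z)=\langle\mu,\varphi_z\rangle$. Then $\mu=\sum_z\hat\mu(z)\varphi_z/\|\varphi_z\|^2$.

The restriction of $u$ to the words with zero set $K$ is obtained by summing $\mu$ over the coordinates in $K$. This operation annihilates $\varphi_z$ unless $z$ vanishes on $K$. It maps the remaining $\varphi_z$ to orthogonal vectors of squared norm $r^k\|\varphi_z\|^2$. Summing over $K$ gives
$$r^k\sum_{z\in\mathcal B_k}\binom{t(z)}k\frac{\hat\mu(z)^2}{\|\varphi_z\|^2}=\sum_{w\in W_k}u(w)^2\le q^2\binom nkr^{n-k}.$$
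In particular,
$$\sum_{z\in\mathcal B_j}\lambda_z\hat\mu(z)^2\le q^2r^n. \tag{7}$$

The difference $\varphi_z-\psi_z$ is a linear combination of the $\psi_{z'}$ with $z'\le z$ letter by letter and $z'\ne z$. If $z\in\mathcal B_j$, all these $z'$ lie in $\mathcal B_j$. In lexicographic order, $\hat\mu(z)$ is therefore the integer $U(z)$ plus a fixed linear combination of earlier entries of $U|_{\mathcal B_j}$.

List the elements of a coset $s+\mathbb Z$ by increasing absolute value, starting with index $0$. The element with index $i$ has absolute value at least $i/2$. Hence, for $y>0$,
$$\sum_{m\in\mathbb Z}e^{-y(m+s)^2}\le\sum_{i\ge0}e^{-yi/4}\le1+\frac4y .$$
Now sum $\exp(-\beta\sum_{z\in\mathcal B_j}\lambda_z\hat\mu(z)^2)$ over all integer vectors $U|_{\mathcal B_j}$, beginning with the last entry. The result is at most $\prod_z(1+4/(\beta\lambda_z))$. By (7), each of the $M_j(n,k)$ vectors being counted contributes at least $e^{-\beta q^2r^n}$. ∎

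*Proof of theorem 6.* For a constant $\varepsilon>0$, call a basic word $z$ **typical** if $|t(z)-n/r|\le\varepsilon n$ and $\|\varphi_z\|^2\le e^{\varepsilon n}$. For uniform $z$, the number $t(z)$ is binomial. By (6), $\ln\|\varphi_z\|^2$ is a sum of $n$ independent bounded variables of mean zero. By Hoeffding's inequality, only $O(r^ne^{-\Omega(n)})$ basic words are not typical.

We always have $\lambda_z\ge(2r)^{-n}$. Thus, for $\beta\ge e^{-n}$, the words that are not typical contribute $O(r^ne^{-\Omega(n)})$ in lemma 3, uniformly in $k$. It remains to estimate $\lambda_z$ for typical $z\in\mathcal B_k$. We write $t=t(z)$.

*Case 1: $q\ge4$ and $k\ge n/q$.* The $t$ numbers $(t-i)/(n-i)$, $0\le i<t$, are non-increasing and have product $1/\binom nt$. Hence
$$\binom tk\Big/\binom nk\ \ge\ \binom nt^{-k/t}\ \ge\ \Big(\frac t{en}\Big)^k,
\qquad\text{so}\qquad
\lambda_z\ge\Big(\frac{r-\varepsilon r^2}{e}\Big)^ke^{-\varepsilon n}.$$
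Since $r\ge3>e$, a sufficiently small $\varepsilon$ gives $\lambda_z\ge e^{2cn}$ for a constant $0<c<1$. Lemma 3 with $j=k$ and $\beta=e^{-cn}$ yields
$$\log|\mathcal V(n,k)|=O(r^ne^{-\Omega(n)}). \tag{8}$$

*Case 2: $q=3$ and $k\ge n/3$.* Here $\|\varphi_z\|^2=2^{2t-n}$. Take $\varepsilon=1/18$, and put $i=t-k$ and $s=n-t$. Then $s\ge4n/9\ge2i$. Using $\binom nt\binom tk=\binom nk\binom{s+i}i$ and $\binom nt\le2^n/\sqrt n$, we find
$$\lambda_z=\frac{2^n}{\binom nt}\,4^{-i}\binom{s+i}i\ \ge\ \sqrt n\,\frac{(27/16)^i}{3i+1}\prod_{l=1}^i\frac{s+l}{2i+l}. \tag{9}$$
The last step also uses $\binom{3i}i\ge(27/4)^i/(3i+1)$. Every factor of the product is at least $1$, and also at least $s/(3i)$.

If $k=n/3$, then $i\ge n/9$. For large $n$, (9) gives $\lambda_z\ge e^{\Omega(n)}$, and (8) follows as in case 1.

For any $k\ge n/3$, keeping one or two factors of the product shows that $\lambda_z=\Omega(n^{3/2})$ if $i=1$, and $\lambda_z=\Omega(n^{5/2})$ uniformly for $i\ge2$. Apply lemma 3 with $j=k+1$ and $\beta=n^{-5/4}$, and sum over $k>n/3$. The terms $\beta q^2r^n$ total $O(2^nn^{-1/4})$. A fixed typical word has $i=1$ for at most one $k$, so altogether it contributes
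$$O\big(n^{5/4}(n^{-3/2}+n\cdot n^{-5/2})\big)=O(n^{-1/4}).$$
This proves (b).

*Case 3: $q\ge3$ and $k\le n/q$.* Choose a set $L$ of $\ell=qk$ search points. Fixing non-zero letters outside $L$ restricts $u\in\mathcal V(n,k)$ to a member of $\mathcal V(\ell,k)$. These $r^{n-\ell}$ restrictions determine $U(z)$ whenever $z$ has at least $k$ zeros in $L$.

The number of other basic words is $d=r^n\Pr(\mathrm{Bin}(qk,1/r)<k)$. Since the binomial mean is $k+k/r$, Hoeffding's inequality gives $d\le r^ne^{-\Omega(k)}$. By lemma 1, the balanced functions with given restrictions lie in an affine space of dimension at most $d$. Therefore
$$\log|\mathcal V(n,k)|\le r^{n-\ell}\log|\mathcal V(\ell,k)|+d\log(q+1).$$
By cases 1 and 2, the bound (8) applies to $\mathcal V(\ell,k)$. The right side is thus $O(r^ne^{-\Omega(k)})$. Together with case 1, this proves (a). ∎

## 7 The Number of Subsets without a Free Lunch

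We can now show that the constructions of section 4 account for the whole leading term.

**Theorem 7 (number of $T$-NFL sets).** *Let $q=|\mathcal Y|\ge3$ be fixed and $n=|\mathcal X|\to\infty$.*

(a) *The number of sets on which all algorithms have the same mean hitting time satisfies*
$$\frac{\log N}{(q-1)^{n-1}}\ \longrightarrow\ \begin{cases}\log18&\text{if }q=3,\\ q&\text{if }q\ge4.\end{cases}$$

(b) *If all functions are required to have minimum $0$, then*
$$\frac{\log N^0}{(q-1)^{n-1}}\ \longrightarrow\ \begin{cases}3&\text{if }q=3,\\ 1&\text{if }q\ge4.\end{cases}$$

(c) *For functions with a unique global minimum, $\log N_1=(1+o(1))(q-1)^{n-1}$.*

*Proof.* We begin with the lower bounds. Theorem 4(a) gives the contribution $r^{n-1}$ from $k=1$ in all three statements. For $\log N$, theorem 4(b) adds
$$\sum_{k\ge2}\binom nk(r-1)^{n-k}=(1-o(1))\,r^n,$$
and $r^{n-1}+r^n=qr^{n-1}$. For $q=3$ we use theorem 4(c) for $2\le k<n$ instead. It adds $2^n-n-2$ to $\log N^0$ and $(2^n-n-2)\log3$ to $\log N$. Note that $1+2\log3=\log18$.

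For the upper bounds, let $\kappa=n$ if $q\ge4$, and $\kappa=\lfloor n/3\rfloor$ if $q=3$. Apply theorem 5 for $k\le k_0$ and theorem 6(a) for $k_0<k\le\kappa$. Letting first $n$ and then $k_0$ tend to infinity gives
$$\sum_{k=1}^\kappa\log|\mathcal U(n,k)|\le(1+o(1))\,r^{n-1}. \tag{10}$$

Since $\binom vu\le2^{v-1}$, the logarithm of any weight on $W_k$ is at most $\sum_{w\in W_k}(v(w)-1)$. For $k=1$ this sum is at most $qn(r-1)^{n-1}=o(r^n)$, which proves (c). Over all $k$ these sums total $q^n-|W|=r^n$. For $q\ge4$, (3) and (10) therefore prove (a) and (b).

Now let $q=3$. For $k\le n/3$ the logarithms of the weights total at most $\sum_{k\le n/3}\binom nk=o(2^n)$. By (10), these $k$ contribute at most $(1+o(1))2^{n-1}$ to $\log N$ and to $\log N^0$. The case $k=n$ contributes $O(1)$.

Let $n/3<k<n$, and fix one of the $M_{k+1}(n,k)$ possible vectors $U|_{\mathcal B_{k+1}}$. By lemma 1 it determines $u(w^{x\to1})+u(w^{x\to2})$ for all $w\in W_{k+1}$ and all zeros $x$ of $w$. On the words with a given zero set $K$, the function $u$ is thus determined up to adding a multiple of $(-1)^{\text{number of letters }1}$.

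At least one of these words contains a $1$, and there $u\in\{0,1\}$. So there are at most two possibilities for each $K$. If there are two, they differ by $\pm1$ at every word. The only word with zero set $K$ that affects the weight has $v=2$. The weight factors of the possibilities therefore sum to at most $\max_i\big(\binom2i+\binom2{i+1}\big)=3$. Hence
$$N^0_k\le M_{k+1}(n,k)\,2^{\binom nk},\qquad N_k\le M_{k+1}(n,k)\,3^{\binom nk}.$$
By theorem 6(b), these $k$ add at most $(1+o(1))2^n$ to $\log N^0$ and at most $(\log3+o(1))2^n$ to $\log N$. ∎

Compare this with the $2^{\Theta(n^{q-1})}$ sets c.u.p. For fixed $q\ge3$, the proportion of $T$-NFL sets that are c.u.p. tends to zero doubly exponentially fast. The argument "my problem class is not closed under permutation, so some algorithm finds optima faster on average than random search" thus fails on a doubly exponential number of classes. For a uniformly chosen class its conclusion is nevertheless true, except with probability $2^{-(1-o(1))q^n}$.

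## 8 Conclusion

We have determined how far the counting argument of [7, 8] carries over to the time needed to find an optimum. With two cost-values the count is unchanged. With any fixed number $q\ge3$ of cost-values, its logarithm grows like $(q-1)^n$ instead of polynomially in $n$, and theorem 7 gives the leading constant. Sets without a free lunch in optimization time remain rare, but closure under permutation accounts for almost none of them. When $q$ grows with $n$ we have only the bounds of corollary 1, which locate a transition at $q$ of order $n$. The exact exponent in that range remains open.
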